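# THE RADIUS OF METRIC REGULARITY AND THE GEOMETRY OF THE RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radius theorem says that the least size of a Lipschitz perturbation destroying the metric regularity of a set-valued mapping is the reciprocal of its regularity modulus. Dontchev and Lewis proved it for mappings from a Riemannian manifold to a finite-dimensional normed space, and Gfrerer and Kruger for mappings between Asplund spaces. We determine the ranges for which it holds among all nondiscrete groups with a complete left-invariant metric. It is valid for all mappings with locally closed graph on locally complete metric spaces if and only if the metric of the range is asymptotically intrinsic and small conjugations are uniformly Lipschitz near the identity. When only the first condition fails, we compute the radius on length domains and find the largest possible product of radius and modulus. We also treat the sensitivity of the modulus, perturbations by group actions, and parametric perturbations for ranges with no algebraic structure.

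**Key words:** metric regularity, radius theorem, distance to ill-posedness, length space, metric group, Carnot group.

**AMS 2020 Subject Classification:** Primary: 49J53; Secondary: 90C31, 53C23, 22E15.

## 1 Introduction

The equation $Ax=b$, with $A$ an invertible matrix, has two natural measures of quality. One is the factor $\|A^{-1}\|$ by which an error in $b$ can be magnified in the solution. The other is the size of the smallest change in $A$ that makes it singular. By the Eckart–Young theorem, the product of these numbers is one. Both numbers make sense for nonlinear and set-valued problems, even when the data lie in a nonlinear space. This paper asks what geometry that space must have for the product to remain one.

Consider metric spaces $X$ and $Y$, a mapping $F:X\rightrightarrows Y$, and a point $(\bar x,\bar y)$ of its graph. We write $d$ for every metric and $B(x,r)$ for closed balls. The mapping is *metrically regular at $\bar x$ for $\bar y$* if, for some $\kappa>0$,

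$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$

The infimum of these constants is the *regularity modulus* $\operatorname{reg}F(\bar x|\bar y)$. We usually omit the reference point and the word "metrically". Our conventions are $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

To perturb $F$ we need some way of moving points of $Y$. A *metric group* is a group with a left-invariant metric. We denote its identity by $e$ and put $|y|=d(e,y)$. When $Y$ is a metric group, a *perturbation* is a function $g:X\to Y$ with $g(\bar x)=e$. Its size is

$$\operatorname{lip}g=\limsup_{x,x'\to\bar x,\ x\ne x'}\frac{d(g(x),g(x'))}{d(x,x')},$$

taken to be zero if $\bar x$ is isolated. The perturbed mapping and the *radius of regularity* are

$$F_g(x)=\{y: y\,g(x)\in F(x)\},\qquad \operatorname{rad}F=\inf\{\operatorname{lip}g: F_g\text{ is not regular at }\bar x\text{ for }\bar y\}.\tag{1.2}$$

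In a normed space $F_g=F-g$, so this is the usual radius under Lipschitz perturbations. When $0<\operatorname{reg}F<\infty$, we also let $\operatorname{clm}(\operatorname{reg})(F)$ be the infimum of the constants $\mu$ such that $|\operatorname{reg}F_g-\operatorname{reg}F|\le\mu\operatorname{lip}g$ whenever $\operatorname{lip}g\ge 0$ is small enough. The two identities that concern us are

$$\operatorname{rad}F=\frac1{\operatorname{reg}F}\tag{R}$$

and

$$\operatorname{clm}(\operatorname{reg})(F)=(\operatorname{reg}F)^2\quad\text{if }0<\operatorname{reg}F<\infty.\tag{S}$$

The inequality $\ge$ in (R) belongs to the circle of results of Lyusternik, Graves and Milyutin [3]. It is known for complete metric domains and linear ranges with a shift-invariant metric [7, Thm 5E.1]. Dontchev, Lewis and Rockafellar [6] established equality in finite dimensions. Observing that (R) involves only the metric of the domain, Dontchev and Lewis asked about its validity in other metric spaces, and proved the following.

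**Theorem 1.1.** (radius theorem on manifolds, [5]) *If $X$ is a Riemannian manifold, $Y$ is a finite-dimensional normed space, and $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, then* (R) *and* (S) *hold.*

In infinite dimensions, linear perturbations do not suffice for (R) [11]. With Lipschitz perturbations, Ioffe [10] obtained it for continuous single-valued maps from a metric space into a Banach space. The strongest set-valued result that we know in the literature is the next one, whose proof uses coderivatives.

**Theorem 1.2.** (radius theorem in Asplund spaces, [8]) *If $X$ and $Y$ are Asplund spaces and $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, then* (R) *holds. If moreover $\operatorname{reg}F>0$ and $0\le t\le1/\operatorname{reg}F$, then some $g$ with $\operatorname{lip}g=t$ satisfies $1/\operatorname{reg}F_g=1/\operatorname{reg}F-t$.*

These theorems give sufficient conditions, always with a normed range. Our conditions are necessary as well as sufficient, and involve two constants. In any metric space, let $\ell(y,y')\in[0,\infty]$ be the infimum of the numbers $T$ for which a 1-Lipschitz path on $[0,T]$ joins $y$ to $y'$. The space is a *length space* if $\ell=d$. We define

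$$\lambda(Y,\bar y)=\limsup_{y,y'\to\bar y,\ y\neq y'}\frac{\ell(y,y')}{d(y,y')},\qquad c(Y)=\limsup_{a,y\to e,\ y\ne e}\frac{|a^{-1}ya|}{|y|},$$

the second for metric groups only. Both lie in $[1,\infty]$, and we set them equal to one when the point in question is isolated. In a metric group the first does not depend on $\bar y$, and we write $\lambda(Y)$.

Call a metric space *locally complete* if each point is the center of a complete closed ball of positive radius. Our main result, proved in Section 4, concerns a nondiscrete complete metric group $Y$ and the class of all mappings with locally closed graph from locally complete metric spaces into $Y$:

- *The identity* (R) *holds throughout this class if and only if $\lambda(Y)=1$ and $c(Y)<\infty$.*
- *Both* (R) *and* (S) *hold throughout this class if and only if $\lambda(Y)=c(Y)=1$.*

Any failure already occurs on the real line, and indeed on every locally complete length space with more than one point. On such a domain, if $c(Y)<\infty$, the supremum of $\operatorname{rad}F\cdot\operatorname{reg}F$ over closed-graph mappings with $0<\operatorname{reg}F<\infty$ is exactly $\lambda(Y)$.

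Every normed space has $\lambda=c=1$. Theorem 1.1 is therefore included, and the Asplund assumption in Theorem 1.2 can be dropped. The dividing line, however, lies well outside the class of normed spaces. For $0<p<1$, (R) holds for the range $L_p[0,1]$, which has no nonzero continuous linear functional, but fails for the sequence space $l_p$. Among finite-dimensional Lie groups with a compatible left-invariant metric, it holds exactly when the metric is tangent to a norm. In the Heisenberg group with a Carnot–Carathéodory metric, a mapping with modulus one can have radius zero.

Section 2 contains the basic construction. We find short paths in $Y$ along which the solution set recedes from a point at nearly the greatest possible speed, and then slide the right-hand side along these paths. Section 3 derives an exact radius formula for perturbations by a group acting on $Y$. Section 4 proves the main result, and Section 5 gives a parametric version for metric ranges with no group structure.

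The device of placing perturbations on disjoint balls that accumulate at $\bar x$ comes from [10] and [8]. Length conditions on the range have appeared before, in Ioffe's infinitesimal criteria for regularity [9].

## 2 Regularity along paths

In this section $X$ and $Y$ are metric spaces, $\bar y\in F(\bar x)$, and

$$\delta(x,y)=d(x,F^{-1}(y)).$$

We write $s_+=\max\{s,0\}$. The first lemma is a form of the known equivalence between regularity and the Aubin property of the inverse [7, 14].

**Lemma 2.1.** (regularity through distance functions) *The mapping $F$ is regular if and only if $\delta$ is finite near $(\bar x,\bar y)$ and, for some $\kappa>0$,*

$$|\delta(x,y)-\delta(x,y')|\le\kappa\, d(y,y')\quad\text{for all $x$ near $\bar x$ and $y,y'$ near $\bar y$.}\tag{2.1}$$

*The infimum of these constants is $\operatorname{reg}F$.*

**Proof.** Each of (1.1) and (2.1) implies that, near $(\bar x,\bar y)$,

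$$\delta(x,y)\le d(x,\bar x)+\kappa\, d(y,\bar y).\tag{2.2}$$

Assume (1.1). By (2.2), when $(x,y)$ is close to $(\bar x,\bar y)$, the almost nearest points $u$ to $x$ in $F^{-1}(y)$ are close to $\bar x$. For such $u$, and for $y'$ near $\bar y$,

$$\delta(x,y')\le d(x,u)+\kappa\, d(y',F(u))\le d(x,u)+\kappa\, d(y,y').$$

Taking the infimum over $u$ and using symmetry gives (2.1).

Conversely, (2.1) gives $\delta(x,y)\le\kappa\, d(y,v)$ for all $v\in F(x)$ in a fixed ball around $\bar y$. For $v$ outside that ball, the same inequality follows from (2.2) once $(x,y)$ is close enough to $(\bar x,\bar y)$. This proves (1.1). □

For a regular mapping $F$ and a symmetric function $\rho:Y\times Y\to[0,\infty]$, let $\operatorname{reg}_\rho F$ be the infimum of the $\kappa>0$ for which (2.1) holds with $\rho(y,y')$ in place of $d(y,y')$. Then

$$\operatorname{reg}_\ell F\le\operatorname{reg}F\le\lambda(Y,\bar y)\operatorname{reg}_\ell F,\tag{2.3}$$

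where the second inequality assumes $\lambda(Y,\bar y)<\infty$.

All our perturbed mappings have the following form. Given a metric space $P$ and a function $G:X\times P\to Y$, define $F^G:X\rightrightarrows P$ by

$$F^G(x)=\{p:G(x,p)\in F(x)\}.$$

The next lemma uses the familiar set-valued contraction argument; compare [1, 4].

**Lemma 2.2.** (stability) *Let $X$ be locally complete, and let $F$ be regular, with graph locally closed at $(\bar x,\bar y)$. Let $G$ be continuous near $(\bar x,\bar p)$, with $G(\bar x,\bar p)=\bar y$. Suppose that $C>0$ and $\theta\in(0,1)$ satisfy*

$$d(G(x,p),G(x,p'))\le C\,d(p,p'),\qquad|\delta(u,G(x,p))-\delta(u,G(x',p))|\le\theta\, d(x,x')$$

*for all $u,x,x'$ near $\bar x$ and $p,p'$ near $\bar p$. Then*

$$\operatorname{reg}F^G(\bar x|\bar p)\le\frac{C\operatorname{reg}F}{1-\theta}.$$

**Proof.** Take $(x_0,p)$ near $(\bar x,\bar p)$ and put $\Delta=\delta(x_0,G(x_0,p))$, which is small by (2.2). Fix a small $\eta>\Delta$. We choose points

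$$x_{j+1}\in F^{-1}(G(x_j,p))\quad\text{with}\quad d(x_{j+1},x_j)<\theta^j\eta\qquad(j=0,1,\dots).$$

The first choice is possible since $\eta>\Delta$, and the later ones because

$$\delta(x_{j+1},G(x_{j+1},p))\le\delta(x_{j+1},G(x_j,p))+\theta\, d(x_{j+1},x_j)<\theta^{j+1}\eta.$$

All the points stay within $\eta/(1-\theta)$ of $x_0$, so the local hypotheses apply throughout. By local completeness they converge to a point $x$, and by local closedness $G(x,p)\in F(x)$. Letting $\eta\downarrow\Delta$, we obtain

$$d(x_0,(F^G)^{-1}(p))\le\frac{\Delta}{1-\theta}.$$

Fix $\kappa>\operatorname{reg}F$. For $p'\in F^G(x_0)$ in a fixed small ball around $\bar p$, (1.1) gives $\Delta\le\kappa C\,d(p,p')$. For $p'$ outside that ball, this inequality holds once $(x_0,p)$ is close enough to $(\bar x,\bar p)$, because $\Delta\to0$. Hence $\Delta\le\kappa C\,d(p,F^G(x_0))$, and the result follows. □

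We turn to the opposite direction, which needs neither completeness nor closedness. The first step converts an average rate of growth along a path into growth along a whole subarc, as seen from a point different from $\bar x$.

**Lemma 2.3.** (a steep arc) *Let $u\in X$ and $\gamma:[0,T]\to Y$. Suppose that $f(s)=\delta(u,\gamma(s))$ is finite and continuous, and that $f(T)-f(0)>\kappa T$, where $\kappa>0$. For every $\eta\in(0,1)$ there are an interval $[s_0,s_0+\tau]\subset[0,T]$ and a point $x\in F^{-1}(\gamma(s_0))$ such that*

$$d(u,x)\le f(s_0)+\eta,\qquad 0<\tau\le\eta\, d(x,\bar x),$$

$$\delta(x,\gamma(s_0+s))\ge\kappa(s-\eta^2\tau)\quad\text{for }0\le s\le\tau.$$

**Proof.** Put $m=d(u,\bar x)$. We first find an interval $[a,b]$ on which $f$ omits the value $m$ and for which $f(b)-f(a)>\kappa(b-a)$. If $f$ omits $m$ altogether, take $[0,T]$. Otherwise let $a_1$ and $b_1$ be the first and last times at which $f=m$. Then

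$$[f(a_1)-f(0)]+[f(T)-f(b_1)]>\kappa T\ge\kappa a_1+\kappa(T-b_1).$$

Thus the desired strict inequality holds on $[0,a_1]$ or on $[b_1,T]$. It persists when we shorten that interval slightly at $a_1$ or $b_1$, and this gives $[a,b]$.

Let $s_0$ minimize $f(s)-\kappa s$ on $[a,b]$. Then $s_0<b$, and

$$f(s_0+s)\ge f(s_0)+\kappa s\quad\text{for }0\le s\le b-s_0.$$

Put $\beta=|f(s_0)-m|>0$. Choose $\tau\in(0,b-s_0]$ with $\kappa\tau\le\min\{\eta,\beta/2\}$ and $\tau\le\eta\beta/2$. Then choose $x\in F^{-1}(\gamma(s_0))$ with

$$f(s_0)\le d(u,x)\le f(s_0)+\kappa\eta^2\tau.$$

We have $d(x,\bar x)\ge|d(u,x)-m|\ge\beta/2$, so the first two assertions hold. The last follows from $\delta(x,\gamma(s_0+s))\ge f(s_0+s)-d(u,x)$. □

Call a sequence of balls $B(x_n,r_n)$ *separated* if $x_n\to\bar x$, $0<r_n<d(x_n,\bar x)$, and $r_n+r_m<d(x_n,x_m)$ for $n\ne m$. The next argument is the one used in [8, Section 4].

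**Lemma 2.4.** (patching) *Let the balls $B(x_n,r_n)$ be separated, and let $e$ be a point of a metric space $Z$. Suppose that $g_n:X\to Z$ is $L_n$-Lipschitz and*

$$d(g_n(x),e)\le L_n(r_n-d(x,x_n))_+\quad\text{for all }x.$$

*Define $g=g_n$ on $B(x_n,r_n)$ and $g=e$ elsewhere. Then $g(\bar x)=e$ and $\operatorname{lip}g\le\limsup_nL_n$.*

**Proof.** Let $L>\limsup_n L_n$. Some neighborhood of $\bar x$ meets only balls with $L_n\le L$. Take $x,x'$ in it. Unless they lie in two different balls, $g$ agrees at both points with a single $L$-Lipschitz function $g_n$. If $x\in B(x_n,r_n)$ and $x'\in B(x_m,r_m)$ with $n\ne m$, then

$$d(g(x),g(x'))\le L\big(r_n+r_m-d(x,x_n)-d(x',x_m)\big)\le L\,d(x,x').\qquad\square$$

The following proposition underlies all our upper bounds on the radius.

**Proposition 2.5.** (sliding along steep arcs) *Let $F$ be regular, $0<k<\infty$, $0\le t\le1/k$, and $\kappa_n=(1-1/n)k$ for $n\ge2$. Suppose that points $u_n\to\bar x$ and continuous paths $\gamma_n:[0,T_n]\to Y$, converging uniformly to $\bar y$, satisfy*

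$$\delta(u_n,\gamma_n(T_n))-\delta(u_n,\gamma_n(0))>\kappa_nT_n\tag{2.4}$$

*for all large $n$. Then, for $n$ in an infinite set, there are separated balls $B(x_n,r_n)$, numbers $s_n\ge0$ and $\sigma_n>0$, and $t$-Lipschitz functions $\varphi_n:X\to[0,T_n-s_n-\sigma_n]$ with the following properties.*

(i) *$\gamma_n(s_n)\in F(x_n)$, $\varphi_n(x_n)=0$, and $\varphi_n(x)\le t(r_n-d(x,x_n))_+$ for all $x$.*

(ii) *The sets*

$$E_n=\{x: d(x,x_n)>r_n\ \text{ or }\ \gamma_n(s_n+\sigma_n+\varphi_n(x))\in F(x)\}$$

*satisfy*

$$\liminf_n\frac{d(x_n,E_n)}{\sigma_n}\ge\frac k{1-kt}.$$

**Proof.** For large $n$, the function $\delta(u_n,\gamma_n(\cdot))$ is finite and continuous by Lemma 2.1. Apply Lemma 2.3 (a steep arc) with $\kappa=\kappa_n$ and $\eta=1/n$ to obtain an interval $[s_n,s_n+\tau_n]$ and a point $x_n$. The numbers $d_n=d(x_n,\bar x)$ are positive, and they tend to zero by (2.2). Put

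$$r_n=k\tau_n,\qquad\sigma_n=\tau_n/n,\qquad\varphi_n(x)=t\min\{d(x,x_n),(r_n-d(x,x_n))_+\}.$$

Since $\varphi_n\le tr_n/2\le\tau_n/2$, we have $\sigma_n+\varphi_n\le\tau_n$. Thus $\varphi_n$ has the stated range, and (i) holds.

Restrict $n$ to an infinite set on which $n\ge4k$ and $d_m\le d_n/4$ whenever $m>n$. Then $r_n\le d_n/4$. For $m>n$ we also have $r_n+r_m<3d_n/4\le d(x_n,x_m)$, so the balls are separated.

Suppose that $x\in E_n$ and $D=d(x,x_n)\le r_n/2$. Then $\varphi_n(x)=tD$ and $x\in F^{-1}(\gamma_n(s_n+\sigma_n+tD))$. Lemma 2.3 gives

$$D\ge\delta(x_n,\gamma_n(s_n+\sigma_n+tD))\ge\kappa_n(\sigma_n+tD-\sigma_n/n).$$

As $\kappa_nt<1$, we conclude that

$$\frac{d(x_n,E_n)}{\sigma_n}\ge\min\Big\{\frac{kn}2,\ \frac{\kappa_n(1-1/n)}{1-\kappa_nt}\Big\}.$$

This proves (ii), including the case $t=1/k$, where the limit is infinite. □

## 3 A radius formula for group actions

The perturbing group need not be the range itself. Let a metric group $\Gamma$ act on the right on a metric space $Y$, the action being written $(y,a)\mapsto ya$. For functions $g:X\to\Gamma$ with $g(\bar x)=e$, define $F_g$ and $\operatorname{rad}F$ by (1.2). The distance that governs the radius is

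$$\rho(y,y')=\inf\{\ell(e,a):a\in\Gamma,\ ya=y'\}.$$

It is symmetric, since left invariance gives $\ell(e,a^{-1})=\ell(e,a)$. When $\Gamma=Y$ acts by right multiplication, $\rho=\ell$.

**Proposition 3.1.** (a worst perturbation) *Suppose that, for some $C>0$,*

$$d(ya,ya')\le C\,d(a,a')\quad\text{for all $y$ near $\bar y$ and $a,a'$ near $e$.}\tag{3.1}$$

*Let $X$ be any metric space and let $F$ be regular. Then $k=\operatorname{reg}_\rho F$ is finite. If $k>0$, then for every $t\in[0,1/k]$ there is a perturbation $g$ with*

$$\operatorname{lip}g\le t\quad\text{and}\quad\operatorname{reg}F_g\ge\frac k{C(1-kt)}.$$

*In particular, $\operatorname{rad}F\le1/k$. For right multiplication in a metric group, (3.1) holds with $C=1$.*

**Proof.** We have $d(y,y')\le C\rho(y,y')$ for $y,y'$ near $\bar y$. Indeed, this follows from (3.1) when $\rho(y,y')$ is below a fixed positive threshold, and otherwise from the closeness of $y$ and $y'$. Hence $k\le C\operatorname{reg}F$.

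Assume $k>0$, and put $\kappa_n=(1-1/n)k$. By the definition of $k$ and the symmetry of $\rho$, there are $u_n\to\bar x$ and $y_n,y_n'\to\bar y$ with

$$\delta(u_n,y_n')-\delta(u_n,y_n)>\kappa_n\rho(y_n,y_n').$$

Consequently there are 1-Lipschitz paths $a_n:[0,T_n]\to\Gamma$, with $a_n(0)=e$ and $y_na_n(T_n)=y_n'$, such that $\gamma_n(s)=y_na_n(s)$ satisfies (2.4). By (2.2), $T_n\to0$. By (3.1), the paths $\gamma_n$ are eventually $C$-Lipschitz and converge uniformly to $\bar y$.

Apply Proposition 2.5 (sliding along steep arcs), and define

$$g_n(x)=a_n(s_n+\sigma_n)^{-1}\,a_n(s_n+\sigma_n+\varphi_n(x)).$$

By left invariance, $g_n$ is $t$-Lipschitz and $|g_n(x)|\le\varphi_n(x)$. Lemma 2.4 (patching) combines these functions into a perturbation $g$ with $\operatorname{lip}g\le t$.

The points $z_n=\gamma_n(s_n+\sigma_n)$ converge to $\bar y$. For $x\in B(x_n,r_n)$ we have

$$z_ng(x)=\gamma_n(s_n+\sigma_n+\varphi_n(x)),$$

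so $F_g^{-1}(z_n)\subset E_n$. On the other hand, $g(x_n)=e$ implies $\gamma_n(s_n)\in F_g(x_n)$, and therefore $d(z_n,F_g(x_n))\le C\sigma_n$. If $F_g$ satisfies (1.1) with a constant $\kappa$, then $d(x_n,E_n)\le\kappa C\sigma_n$ for large $n$. Proposition 2.5(ii) now gives the claimed bound. For $t=1/k$ it shows that $F_g$ is not regular. □

**Theorem 3.2.** (radius formula for group actions) *Let $X$ be locally complete, and let the action be Lipschitz near $(\bar y,e)$. Suppose that $\lambda(X,\bar x)=1$ or $\lambda(\Gamma)=1$. If $F$ is regular and its graph is locally closed at $(\bar x,\bar y)$, then*

$$\operatorname{rad}F=\frac1{\operatorname{reg}_\rho F},$$

*and the infimum defining the radius is attained when it is finite.*

**Proof.** In view of Proposition 3.1, we need only show that $F_g$ is regular whenever $\operatorname{lip}g<1/\operatorname{reg}_\rho F$. Choose $L>\operatorname{lip}g$ and $\kappa>\operatorname{reg}_\rho F$ with $\kappa L<1$. Then

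$$\ell(g(x),g(x'))\le L\,d(x,x')\quad\text{for all $x,x'$ near $\bar x$.}\tag{3.2}$$

This is immediate if $\lambda(\Gamma)=1$. If $\lambda(X,\bar x)=1$, it follows by taking the image under $g$ of an almost shortest path from $x$ to $x'$, since such a path stays near $\bar x$.

The function $G(x,y)=y\,g(x)$ is Lipschitz near $(\bar x,\bar y)$, and

$$\rho(G(x,y),G(x',y))\le\ell(e,g(x)^{-1}g(x'))\le L\,d(x,x').$$

Lemma 2.2 (stability), with $P=Y$ and $\theta=\kappa L$, shows that $F^G=F_g$ is regular. □

**Example 3.3.** (structured perturbations) Let $S:Z\to Y$ be a bounded linear map between normed spaces, and let $Z$ act by $y\mapsto y+Sz$. The perturbed mappings are $F-S\circ g$, and

$$\rho(y,y')=\inf\{\|z\|:Sz=y'-y\}.$$

Theorem 3.2 computes the corresponding structured radius. For structured linear perturbations of conic systems, see [13].

**Example 3.4.** (rotations) Let $Y$ be the unit sphere of a real Hilbert space of dimension at least two, with the angular distance. Let $\Gamma$ be the orthogonal group with the operator norm distance, acting by $y\mapsto a^{-1}(y)$. The paths $s\mapsto\exp(sv)$, with $v$ skew-adjoint, show that $\lambda(\Gamma)=1$. A path of length $T$ in $\Gamma$ moves a unit vector through an angle at most $T$, and plane rotations give equality. Thus $\rho=d$, and Theorem 3.2 yields (R) for sphere-valued mappings perturbed by rotations.

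## 4 A radius theorem on metric groups

To prove that our conditions are necessary, we need mappings that detect the geometry of the range. The first lemma is a local, quantitative relative of the characterization of length spaces through Lipschitz functions [15].

For $1\le K<\infty$, define on a metric space $Y$

$$d_K(y,y')=\inf\sum_i\min\{\ell(y_{i-1},y_i),\,K\,d(y_{i-1},y_i)\},$$

where the infimum runs over finite chains from $y$ to $y'$. Thus we may travel along paths at unit cost or jump at cost $K$. The function $d_K$ is a metric, and $d\le d_K\le\min\{\ell,Kd\}$.

**Lemma 4.1.** (paths with jumps) *If $Y$ is complete, $\bar y$ is not isolated, and $K\le\lambda(Y,\bar y)$, then*

$$\limsup_{y,y'\to\bar y,\ y\ne y'}\frac{d_K(y,y')}{d(y,y')}=K.$$

**Proof.** Otherwise $K>1$, and there are $m\in(1,K)$ and a ball $V$ around $\bar y$ such that $d_K<m\,d$ for distinct points of $V$. Take distinct $y,y'$ so near $\bar y$ that $B(y,T)\subset V$, where $T=m\,d(y,y')$.

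Consider 1-Lipschitz maps $\omega:A\to Y$ of the following kind. The set $A\subset[0,T]$ is a finite union of closed intervals, possibly degenerate, and contains $0$ and $T$. We require $\omega(0)=y$ and $\omega(T)=y'$. Finally, every *gap*, that is, every component $(s,s')$ of $[0,T]\setminus A$, satisfies

$$s'-s=m\,d(\omega(s),\omega(s')).$$

One such map has $A=\{0,T\}$.

The values at the ends of a gap $(s,s')$ are distinct points of $V$. They can therefore be joined by a finite succession of 1-Lipschitz paths, of total duration $S$, and nonzero jumps, of total size $J$, with $S+KJ<s'-s$. Extend $\omega$ into the gap by following these in order. Allot a new gap of length $mj$ to a jump of size $j$, and stay at $\omega(s')$ for the remaining time. The extension is again of the required kind, and the new gaps have total length $mJ\le(m/K)(s'-s)$.

Perform this operation in every gap, and repeat. The total length of the gaps tends to zero, so we obtain a 1-Lipschitz map on a dense subset of $[0,T]$. By completeness it extends to $[0,T]$, whence $\ell(y,y')\le m\,d(y,y')$. Thus $\lambda(Y,\bar y)\le m<K$, a contradiction. □

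From now on, $M$ denotes a locally complete length space with more than one point, and $\bar x$ is any point of it. Following a path out of $\bar x$, choose points $x_n$ with $d(x_n,\bar x)=4t_n$, where $t_n=8^{-n}t_0$ and $t_0>0$ is small. Then $d(x_n,x_m)\ge3(t_n+t_m)$ for $n\ne m$, so the balls $B(x_n,2t_n)$ are separated. Notice also that every number in $[0,t_n]$ is the distance from $x_n$ to some point of $M$.

Given continuous functions $h_n:Y\to[0,t_n]$, define $F:M\rightrightarrows Y$ by

$$F^{-1}(y)=\{\bar x\}\cup\bigcup_nB(x_n,h_n(y)).\tag{4.1}$$

Its graph is closed, because the balls accumulate only at $\bar x$ and $F(\bar x)=Y$. Since $M$ is a length space,

$$\delta(x,y)=\min\Big\{d(x,\bar x),\ \inf_n\big(d(x,x_n)-h_n(y)\big)_+\Big\}.\tag{4.2}$$

For $x\in B(x_n,t_n)$, this equals $(d(x,x_n)-h_n(y))_+$.

**Lemma 4.2.** (detecting detours) *Let $Y$ be a complete metric space, $\bar y$ a nonisolated point, and $K\in[1,\lambda(Y,\bar y)]$ a finite number. Then some $F:M\rightrightarrows Y$ with closed graph has $\operatorname{reg}F=K$ and $\operatorname{reg}_\ell F\le1$ at $(\bar x,\bar y)$.*

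**Proof.** By Lemma 4.1 there are $y_n,y_n'\to\bar y$ with $0<d_K(y_n,y_n')\le t_n$ and $d_K(y_n,y_n')/d(y_n,y_n')\to K$. Use (4.1) with $h_n(y)=\min\{d_K(y,y_n),t_n\}$. By (4.2),

$$|\delta(x,y)-\delta(x,y')|\le d_K(y,y').$$

Equality holds when $y=y_n$, $y'=y_n'$ and $d(x,x_n)=t_n$. Now apply Lemma 2.1 and the bound $d_K\le\min\{\ell,Kd\}$. □

For a nondiscrete metric group, define $c^*(Y)$ like $c(Y)$, but with $a\to e$ replaced by $\ell(e,a)\to0$. Then $1\le c^*(Y)\le c(Y)$, and the two constants agree if $\lambda(Y)<\infty$.

**Lemma 4.3.** (detecting conjugations) *For every nondiscrete metric group $Y$ there are a mapping $F:M\rightrightarrows Y$ with closed graph and a perturbation $g$ such that, at $(\bar x,e)$,*

$$\operatorname{reg}F=1,\qquad\operatorname{lip}g=0,\qquad\operatorname{reg}F_g\ge c^*(Y).$$

**Proof.** Choose $a_n$ and $y_n$ so that the numbers $b_n=|a_n^{-1}y_na_n|$ satisfy $b_n/|y_n|\to c^*(Y)$ and

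$$\ell(e,a_n)<t_n/n,\qquad 0<|y_n|\le t_n,\qquad b_n\le t_n/2.$$

The last condition can be met because $b_n\le2|a_n|+|y_n|$. Define $F$ by (4.1) with $h_n(y)=\min\{d(y,a_n),t_n\}$. The argument of Lemma 4.2, applied to the pairs $a_n$ and $a_ny_n$, gives $\operatorname{reg}F=1$.

Let $\alpha_n:[0,t_n/n]\to Y$ be a 1-Lipschitz path from $e$ to $a_n$, and put

$$g_n(x)=\alpha_n\Big(\tfrac1n\min\{t_n,(2t_n-d(x,x_n))_+\}\Big).$$

Lemma 2.4 (patching) yields a perturbation $g$ with $\operatorname{lip}g=0$ that equals $a_n$ on $B(x_n,t_n)$. For $x$ in this ball,

$$y\in F_g(x)\iff d(x,x_n)\le|a_n^{-1}ya_n|.$$

Choose $x_n'$ with $d(x_n',x_n)=b_n$. Then $y_n\in F_g(x_n')$, whereas $x_n$ is the only point of $F_g^{-1}(e)$ in $B(x_n,t_n)$. Hence

$$d(e,F_g(x_n'))\le|y_n|,\qquad d(x_n',F_g^{-1}(e))\ge\min\{b_n,t_n-b_n\}=b_n,$$

which proves the last claim. □

**Proposition 4.4.** (the size of the discrepancy) *Let $Y$ be a nondiscrete complete metric group with $c^*(Y)<\infty$. Then*

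$$\sup\ \operatorname{rad}F\cdot\operatorname{reg}F=\lambda(Y),$$

*where the supremum is over all $F:M\rightrightarrows Y$ with closed graph and $0<\operatorname{reg}F<\infty$.*

**Proof.** If $\lambda(Y)$ is finite, Proposition 3.1 and (2.3) give $\operatorname{rad}F\le1/\operatorname{reg}_\ell F\le\lambda(Y)/\operatorname{reg}F$.

For the reverse inequality, take a finite $K\in[1,\lambda(Y)]$ and the mapping $F$ of Lemma 4.2, with $\bar y=e$. Suppose that $\operatorname{lip}g<L<1$. Since $M$ is a length space, (3.2) holds, and in particular $\ell(e,g(x))\to0$ as $x\to\bar x$. The inequality

$$d(ya,y'a')\le|a^{-1}(y^{-1}y')a|+d(a,a')\tag{4.3}$$

and the finiteness of $c^*(Y)$ show that $G(x,y)=y\,g(x)$ is Lipschitz near $(\bar x,e)$. Moreover $\ell(G(x,y),G(x',y))\le L\,d(x,x')$ and $\operatorname{reg}_\ell F\le1$. Lemma 2.2 therefore applies with any $\theta\in(L,1)$, and $F_g$ is regular. Thus $\operatorname{rad}F\ge1$, while $\operatorname{reg}F=K$. □

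We can now assemble the main result.

**Radius theorem on metric groups.** *Let $Y$ be a metric group.*

(a) *Suppose that $\lambda(Y)=1$ and $c(Y)<\infty$. Let $X$ be a locally complete metric space, and let the graph of $F:X\rightrightarrows Y$ be locally closed at $(\bar x,\bar y)$. Then* (R) *holds, and the radius is attained when it is finite.*

(b) *If in addition $c(Y)=1$, then* (S) *holds. Furthermore, if $0<\operatorname{reg}F<\infty$, then for every $t\in[0,1/\operatorname{reg}F]$ some perturbation $g$ satisfies*

$$\operatorname{lip}g=t\quad\text{and}\quad\frac1{\operatorname{reg}F_g}=\frac1{\operatorname{reg}F}-t.\tag{4.4}$$

(c) *Conversely, let $Y$ be complete and nondiscrete, and fix a locally complete length space $M$ with more than one point. If* (R) *holds for all closed-graph mappings $M\rightrightarrows Y$, then $\lambda(Y)=1$ and $c(Y)<\infty$. If* (S) *also holds for all of them, then $c(Y)=1$.*

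**Proof.** (a) If $F$ is not regular, take $g\equiv e$. Otherwise, note that right multiplication is Lipschitz near $(\bar y,e)$ by (4.3), and that $\operatorname{reg}_\ell F=\operatorname{reg}F$ by (2.3). The assertion follows from Theorem 3.2.

(b) Apply Lemma 2.2 to $G(x,y)=y\,g(x)$. Since $c(Y)=1$, we may take any $C>1$ and any $\theta<1$ exceeding $\operatorname{reg}F\cdot\operatorname{lip}g$. Hence every perturbation with finite modulus satisfies

$$\frac1{\operatorname{reg}F_g}\ge\frac1{\operatorname{reg}F}-\operatorname{lip}g,\tag{4.5}$$

the inequality being trivial when its right-hand side is not positive.

The graph of $F_g$ is locally closed, and $F=(F_g)_{\tilde g}$, where $\tilde g(x)=g(x)^{-1}$. The identity

$$d(\tilde g(x),\tilde g(x'))=\big|g(x)\,\big(g(x')^{-1}g(x)\big)\,g(x)^{-1}\big|$$

and $c(Y)=1$ give $\operatorname{lip}\tilde g\le\operatorname{lip}g$. We may thus exchange the roles of $F$ and $F_g$ in (4.5). Writing $k=\operatorname{reg}F\in(0,\infty)$, we obtain

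$$|\operatorname{reg}F_g-k|\le\frac{k^2\operatorname{lip}g}{1-k\operatorname{lip}g}\quad\text{whenever }k\operatorname{lip}g<1.\tag{4.6}$$

Proposition 3.1, with $C=1$, provides $g$ with $\operatorname{lip}g\le t$ and $1/\operatorname{reg}F_g\le1/k-t$. By (4.5), both are equalities, which is (4.4). For $0<t<1/k$ these perturbations give equality in (4.6), and (S) follows on letting $t\downarrow0$.

(c) If $c^*(Y)=\infty$, Lemma 4.3 (detecting conjugations) gives a mapping with modulus one and radius zero, contradicting (R). Thus $c^*(Y)<\infty$, and Proposition 4.4 gives $\lambda(Y)=1$. Consequently $c(Y)=c^*(Y)<\infty$. If this constant exceeds one, Lemma 4.3 gives a perturbation of size zero that changes the modulus, so (S) fails. □

For Lie groups the conditions take a concrete form. We use a theorem of Berestovskii [2]; see also [12, Thm 6.4.1]. It states that a left-invariant length metric on a connected Lie group, inducing the manifold topology, is the Carnot–Carathéodory distance of a normed subspace $V$ that generates the Lie algebra. That distance is the infimum of $\int\|\gamma^{-1}\dot\gamma\|$ over absolutely continuous paths with $\gamma^{-1}\dot\gamma\in V$ almost everywhere. Every path that is Lipschitz for this distance is of that kind [12].

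**Corollary 4.5.** (Lie groups) *Let $Y$ be a Lie group of finite positive dimension, with a left-invariant metric inducing its topology. Then* (R) *holds for all closed-graph mappings $M\rightrightarrows Y$ if and only if some norm on the Lie algebra $\mathfrak g$ satisfies*

$$\lim_{v\to0}\frac{|\exp v|}{\|v\|}=1.\tag{4.7}$$

*In that case* (S) *holds as well.*

**Proof.** The metric is complete, since it is left-invariant and small balls are compact.

Assume (4.7). The path $s\mapsto\exp(sv)$, $0\le s\le1$, has length $\|v\|$, so $\lambda(Y)=1$. The formula $a^{-1}\exp(v)a=\exp(\operatorname{Ad}_{a^{-1}}v)$ gives $c(Y)=1$. Hence (R) and (S) hold.

Conversely, (R) implies $\lambda(Y)=1$ and $c(Y)<\infty$. The points at finite $\ell$-distance from $e$ form an open connected subgroup, on which $\ell$ is a left-invariant length metric inducing the manifold topology. Let $V$ be the subspace given by Berestovskii's theorem. For $v\in V$ and $a$ near $e$, the finiteness of $c(Y)$ shows that

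$$s\mapsto a^{-1}\exp(sv)a=\exp(s\operatorname{Ad}_{a^{-1}}v)$$

is Lipschitz for $d$, and hence for $\ell$. Thus $\operatorname{Ad}_{a^{-1}}v\in V$. Differentiating in $a$ gives $[\mathfrak g,V]\subset V$, and since $V$ generates $\mathfrak g$, we have $V=\mathfrak g$. So $\ell$ is a left-invariant Finsler distance, and $\ell(e,\exp v)/\|v\|\to1$. As $\lambda(Y)=1$, (4.7) follows. □

**Example 4.6.** Each of the cases distinguished by the theorem occurs.

(i) *Both identities hold.* Let $Y=L_p[0,1]$, $0<p<1$, with $d(f,f')=\int|f-f'|^p$. The path $s\mapsto f\,\mathbf 1_{[0,s]}$ has length $d(0,f)$, so $\lambda=c=1$. The same values hold for every normed space, and for the unitary group of a Hilbert space with the operator norm distance.

(ii) *The radius is infinite.* Let $Y=l_p$, $0<p<1$, with $d(y,y')=\sum|y_i-y_i'|^p$. The coordinates of a Lipschitz path are Hölder of exponent $1/p>1$, and hence constant. Every Lipschitz perturbation on $M$ is therefore constant near $\bar x$, and every regular mapping $M\rightrightarrows l_p$ has infinite radius. By Lemma 4.2, some of these mappings have modulus one.

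(iii) *The discrepancy is finite.* Let $Y$ be the product of countably many unit circles, with $d(z,w)=\sup_n2^{-n}|z_n-w_n|$. Then $\ell$ is given by the same formula with chords replaced by arcs. Thus $c=1$ and $\lambda=\pi/2$, and the supremum in Proposition 4.4 is $\pi/2$.

(iv) *Only* (R) *holds.* Give $SO(3)$ a left-invariant Riemannian distance $d_0$ that is not bi-invariant. Let $Y=SO(3)^{\mathbb N}$, with $d(y,y')=\sup_n2^{-n}d_0(y_n,y_n')$. Coordinatewise geodesics show that $\lambda=1$. The conjugations of $SO(3)$ have a common Lipschitz constant, so $c<\infty$. Some $a,y\in SO(3)$ satisfy $|a^{-1}ya|>|y|$. Placing them in the $n$th coordinate and letting $n\to\infty$ shows that $c>1$.

(v) *The radius is zero.* A nonabelian Carnot group with a Carnot–Carathéodory metric has $\lambda=1$ and $V\ne\mathfrak g$. By the proof of Corollary 4.5, $c^*=c=\infty$. Lemma 4.3 gives a mapping with modulus one and radius zero.

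## 5 Ranges without a group structure

A general metric space has no translations, but we can still perturb the right-hand side of the inclusion $y\in F(x)$. A *parametric perturbation* consists of a metric space $P$, a point $\bar p\in P$, and a function $G:X\times P\to Y$ that is Lipschitz near $(\bar x,\bar p)$ and satisfies $G(\bar x,\bar p)=\bar y$. Its size is

$$\operatorname{lip}_xG=\limsup_{x,x'\to\bar x,\ x\ne x',\ p\to\bar p}\frac{d(G(x,p),G(x',p))}{d(x,x')},$$

again zero if $\bar x$ is isolated. The *parametric radius* is

$$\operatorname{prad}F=\inf\{\operatorname{lip}_xG: F^G\text{ is not regular at $\bar x$ for $\bar p$}\}.$$

It measures how strongly the left side of $G(x,p)\in F(x)$ may depend on the unknown $x$ before the solution set loses its Lipschitz dependence on $p$. Unlike (1.2), this definition allows the parameter space to differ from $Y$.

**Theorem 5.1.** (parametric radius theorem) *Let $\bar y$ be a point of a metric space $Y$.*

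(a) *Suppose that $\lambda(Y,\bar y)=1$, that $X$ is locally complete, and that the graph of $F:X\rightrightarrows Y$ is locally closed at $(\bar x,\bar y)$. Then*

$$\operatorname{prad}F=\frac1{\operatorname{reg}F}.\tag{5.1}$$

*If $0<\operatorname{reg}F<\infty$, the radius is attained with $P=\mathbb R$ and $G(x,p)=\omega(p+\varphi(x))$, where $\omega$ is a 1-Lipschitz path and $\varphi$ is real-valued.*

(b) *If $Y$ is complete and (5.1) holds for all closed-graph mappings $F:M\rightrightarrows Y$ with $\bar y\in F(\bar x)$, then $\lambda(Y,\bar y)=1$.*

**Proof.** (a) If $F$ is not regular, take $P=Y$ and $G(x,y)=y$. If $F$ is regular, Lemmas 2.1 and 2.2 give the inequality $\ge$ in (5.1). It remains to construct $G$ when $k=\operatorname{reg}F\in(0,\infty)$.

By (2.3), $\operatorname{reg}_\ell F=k$. As in the proof of Proposition 3.1, we obtain points $u_n\to\bar x$ and 1-Lipschitz paths $\gamma_n$ satisfying (2.4), with $T_n\to0$ and $\gamma_n(0)\to\bar y$. Apply Proposition 2.5 with $t=1/k$.

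Since $\ell(\bar y,\gamma_n(0))\to0$, each $\gamma_n$ with $n$ large is part of a 1-Lipschitz loop based at $\bar y$, and the durations of these loops tend to zero. Pass to a subsequence along which the durations are summable. Place the loops on adjacent intervals decreasing to $0$, and use the value $\bar y$ elsewhere. This defines a 1-Lipschitz path $\omega:\mathbb R\to Y$ and numbers $p_n\to0$ such that

$$\omega(0)=\bar y,\qquad\omega(p_n+s)=\gamma_n(s)\quad\text{for }0\le s\le T_n.$$

Lemma 2.4 combines the functions $\varphi_n$ into $\varphi:X\to\mathbb R$ with $\varphi(\bar x)=0$ and $\operatorname{lip}\varphi\le1/k$. Let $G(x,p)=\omega(p+\varphi(x))$ and $\bar p=0$. Then $\operatorname{lip}_xG\le1/k$, and

$$p_n+s_n\in F^G(x_n),\qquad(F^G)^{-1}(p_n+s_n+\sigma_n)\subset E_n.$$

Since $d(x_n,E_n)/\sigma_n\to\infty$, the mapping $F^G$ is not regular.

(b) Suppose that $\lambda(Y,\bar y)>1$. Take a finite $K\in(1,\lambda(Y,\bar y)]$ and the mapping $F$ of Lemma 4.2 (detecting detours). If $\operatorname{lip}_xG<L<1$, taking images of short paths in $M$ shows that $\ell(G(x,p),G(x',p))\le L\,d(x,x')$ locally. Since $\operatorname{reg}_\ell F\le1$, Lemma 2.2 shows that $F^G$ is regular. Hence $\operatorname{prad}F\ge1>1/K=1/\operatorname{reg}F$. □

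Part (a) applies to every length space as range, including connected Riemannian and sub-Riemannian manifolds. This is consistent with Example 4.6(v): for the perturbation used there, the function $(x,y)\mapsto y\,g(x)$ is not Lipschitz in $y$.
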